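# Vast Portfolio Selection using High Frequency Data under Time-Varying Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio selected from high-frequency data is fitted to a past window and held over a future period. Fan, Li and Yu (2010) control the estimation error within the window under a gross-exposure constraint. We ask how much risk is lost by using the past in place of the future. A semimartingale volatility matrix typically moves by order $\sqrt h$ over a window of length $h$. We show that, for holding periods up to $h$, the time-averaged excess risk is nevertheless of order $h$. The bound involves the drift of the matrix, but not the number of assets $p$, the conditioning, the volatility of volatility or the volatility jumps. This error does not simply add to the estimation error: minimizing the realized or two-scale covariance can be inconsistent for every window. We construct a different portfolio, whose excess risk is of order $(\log p)^{1/3}n^{-1/6}$ when each asset has $n$ noisy, non-synchronous trades, and we prove that this rate is minimax for vast portfolios. Bounds that pass through the maximum elementwise error of the spot volatility matrix give only $n^{-1/8}$.

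## 1 Introduction

The portfolio theory of Markowitz (1952) takes the future covariance matrix as given. In practice the matrix is estimated, and with many assets the selected portfolio is sensitive to the errors. Jagannathan and Ma (2003) found that ruling out short sales helps. Fan, Zhang and Yu (2008) showed that, under a bound on gross exposure, the excess risk is controlled by the maximum elementwise error alone. Fan, Li and Yu (2010) carried this approach to high-frequency data. They proved concentration inequalities for two-scale estimates based on refresh times, so that the error grows only logarithmically with the number of assets.

A second difficulty is that the volatility matrix moves. The data describe a past window $[t-h,t]$, while risk is borne over $[t,t+\tau]$. Fan, Li and Yu (2010, Section 2.1) justify the substitution by continuity or stationarity. They remark that its error usually cannot be evaluated without a parametric model, and they appeal to the gross-exposure constraint to keep it from accumulating. That argument charges the portfolio for the largest movement among $p^2$ elements. For Brownian volatility this can be of order $\sqrt{h\log p}$. If volatilities jump, it need not be small at all.

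Much is known about estimating the matrix. Two-scale, kernel and pre-averaging methods handle microstructure noise and non-synchronous trading (Zhang, Mykland and Aït-Sahalia, 2005; Jacod et al., 2009; Barndorff-Nielsen et al., 2011; Zhang, 2011). Cai et al. (2020) use high-frequency data to estimate large minimum variance portfolios under sparsity. Foster and Nelson (1996) study rolling windows, and Bibinger et al. (2019) and Bu et al. (2023) estimate spot volatility matrices. Under noise, the optimal rate for a spot volatility of smoothness $1/2$ is $n^{-1/8}$; see Munk and Schmidt-Hieber (2010) for lower bounds. In learning theory, Besbes, Gur and Zeevi (2015) and Huang and Wang (2023) obtain minimax rates for optimizing a changing objective, and Brock and Nagler (2026) separate a drift error from a learning error. The minimax rates there are expressed through the realized movement of the objective.

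The aim of this paper is to evaluate the error of the substitution without a parametric model. Our answer is that a portfolio pays for the *predictable* movement of the volatility matrix, and almost nothing for the rest. With ideal data, the rolling window has average excess risk $O(h+\tau)$ whenever the matrix is a semimartingale with bounded drift (Theorem 1). With discrete data, the usual plug-in portfolio can lose this property completely (Theorem 2). A sequentially fitted portfolio keeps it and attains the rate $(\log p)^{1/3}n^{-1/6}$ (Theorem 3). No strategy does better, even when the matrix is deterministic and Lipschitz (Theorem 4). Thus adding an arbitrary martingale to the volatility matrix does not change the minimax rate.

The reason is that the minimum risk is a bounded concave function of the matrix. An unpredictable movement makes an old portfolio obsolete only to the extent that it lowers the expected minimum risk, and these decreases telescope. This view of the value of information goes back to DeGroot (1962). The closest precedent we know for the phenomenon is Slivkins and Upfal (2008). For bandits with independent reflected Brownian rewards, they found losses governed by the variance of the movements rather than their standard deviation. The proof of Theorem 1 uses the leader inequality of online learning (Kalai and Vempala, 2005), and it is related to the convex ordering of averages of a martingale (Carr, Ewald and Xiao, 2008). The algorithmic tools of Section 3 are standard and are credited there.

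Section 2 sets up the problem and analyzes the rolling window. Section 3 constructs the new portfolio and gives its error rate and the lower bound. Section 4 concludes. The conditions and all proofs are collected in the appendix.

## 2 Constrained Portfolio Optimization with a Moving Volatility Matrix

### 2.1 Problem Setup

The log-prices of $p\ge2$ assets follow
$$dX_t=\mu_t\,dt+S_t^{1/2}dW_t. \tag{1}$$
Write $|A|_\infty=\max_{i,j}|A_{ij}|$. We normalize so that $|S_t|_\infty\le1$. The matrix $S_t$ may be singular, may jump, and may depend on $W$. For $c\ge1$ and a holding period $0<\tau\le1$, let
$$\mathcal W_c=\{w:\ w^T\mathbf 1=1,\ \|w\|_1\le c\},\qquad \Sigma_{t,\tau}=\int_t^{t+\tau}E_tS_u\,du, \tag{2}$$
where $E_t$ conditions on the whole history, latent variables included. The risk of $w$ is $w^T\Sigma_{t,\tau}w$. Put
$$V(A)=\min_{w\in\mathcal W_c}w^TAw,\qquad v(t)=EV(S_t)\in[0,1].$$

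A strategy $\hat w$ chooses $\hat w_t\in\mathcal W_c$ from the data available at time $t$. Its excess risk per unit of time, and the average of this quantity, are
$$\mathcal L_t(w)=\tau^{-1}\{w^T\Sigma_{t,\tau}w-V(\Sigma_{t,\tau})\},\qquad \mathcal E(\hat w)=\int_0^1E\mathcal L_t(\hat w_t)\,dt. \tag{3}$$
The benchmark is the oracle of Fan, Li and Yu (2010), who knows the dynamics and the current state. Their procedure rests on the approximation
$$\tau^{-1}\Sigma_{t,\tau}\approx h^{-1}\int_{t-h}^tS_u\,du \tag{4}$$
and on the inequality of Fan, Zhang and Yu (2008): if $\hat w$ minimizes $w^TAw$ over $\mathcal W_c$, then
$$\mathcal L_t(\hat w)\le2c^2\,|A-\tau^{-1}\Sigma_{t,\tau}|_\infty. \tag{5}$$

Our only assumption on the dynamics is that, for some $0<\alpha\le1$ and $L\ge0$,
$$E\,|E_sS_{s+u}-S_s|_\infty\le Lu^\alpha\qquad\text{for all }s,u\ge0. \tag{6}$$
It holds when the paths are Hölder of order $\alpha$ with constant $L$, but it is much weaker because of the conditional expectation. If $S_t=S_0+\int_0^tb_s\,ds+N_t$ for any martingale $N$, then (6) holds with $\alpha=1$ and $L=\sup_tE|b_t|_\infty$. For $\alpha=1$, (6) bounds the conditional variation of Rao (1969).

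### 2.2 Risk approximations for the rolling window

We first isolate the error in (4) by supposing that the window average is known exactly.

**Theorem 1.** *Assume Conditions 1–2 of Section A.1 with $\alpha=1$. Let $w_t^h$ be any adapted, measurable choice of minimizer of $w^T(\int_{t-h}^tS_u\,du)w$ over $\mathcal W_c$. For all $t\ge h$ outside a countable set,*
$$E\mathcal L_t(w_t^h)\le v(t-h)-v(t)+c^2L(h+\tau). \tag{7}$$
*Consequently, for every $T\ge h$,*
$$\int_h^TE\mathcal L_t(w_t^h)\,dt\le h+c^2L(h+\tau)T. \tag{8}$$
*If $S$ is a martingale, the integral is at most $h\{v(0)-v(T)\}$, and this bound cannot be improved by a constant factor.*

For martingale volatility, the total loss over an infinite horizon is therefore at most $h$, whatever $p$, $c$ and $\tau$ may be. For stationary volatility, $v$ is constant and (7) gives $c^2L(h+\tau)$ without averaging over time.

With a few assets and a well-conditioned matrix, a bound of order $h$ is to be expected, since the excess risk is then quadratic in the error. The constant in that argument grows with $p$. Theorem 1 uses no curvature, and it applies even when (4) is false elementwise.

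Here is an example. Let $F$ and $G$ be Brownian motions and $T_1,\dots,T_p$ standard exponential variables, all independent. Set
$$X_t^{(i)}=2^{-1/2}(F_t+G_t-G_{t\wedge T_i}),\qquad (S_t)_{ij}=\tfrac12\big(1+1\{T_i\le t,\ T_j\le t\}\big). \tag{9}$$
Asset $i$ switches to a riskier regime at time $T_i$. Condition (6) holds with $\alpha=1$ and $L=1/2$. For $h\le t\le1$, some asset switches in the second half of the window with probability at least $1-\exp\{-ph/(2e)\}$. The two sides of (4) then differ by at least $1/4$ in a diagonal element. So (5) gives nothing when $ph$ is large, whereas (8) gives $O(h+\tau)$.

### 2.3 Plug-in portfolios

One might hope to add the estimation error to (8). The same example shows that this is not possible.

**Theorem 2.** *Let the prices (9) be observed without noise at the times $l/n$, and let $p>n$. Let $\hat\Sigma_t$ be computed from the last $N$ returns, either as the realized covariance or as the two-scale covariance with scales $1$ and $K$, where $2\le K\le N$. There is $\epsilon_c>0$, depending only on $c$, such that at every observation time $t\in[N/n,1]$, every minimizer $\hat w_t$ of $w^T\hat\Sigma_tw$ over $\mathcal W_c$ satisfies*
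$$E\mathcal L_t(\hat w_t)\ge\epsilon_c .$$

Trading is synchronous here, so the pairwise-refresh and all-refresh methods coincide. The failure occurs for every window, including those for which $\hat\Sigma_t$ estimates the window average consistently in $|\cdot|_\infty$. An asset that has just switched looks safe over almost the whole window, and its last return may happen to look like a hedge. The optimizer then moves into it. This resembles the boundary spike of monotone estimators (Woodroofe and Sun, 1993).

For the two-scale estimate, the theorem concerns the exact minimizer, to which (5) applies, before any projection. The realized covariance needs no projection.

## 3 Portfolio Selection Using High Frequency Data

### 3.1 Products of nested returns

Each asset is now observed at its own trading times, with additive noise of variance at most $\eta^2$. Let $t_m=m/M$, and cut each period $(t_{m-1},t_m]$ into five equal parts. We require every asset to trade at least $\max(1,\eta^2M)$ times in every part. If no asset waits longer than $1/n$ for a trade, we may take
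$$M=\big\lfloor\tfrac15\min(n,\sqrt n/\eta)\big\rfloor. \tag{10}$$
For fixed $\eta>0$ and $\log p=o(\sqrt n)$, this choice also works, with probability tending to one, for Poisson trading at intensities of at least $n$.

Let $\bar Y^{(i)}_{m,k}$ and $\bar t^{(i)}_{m,k}$ be the average observed log-price and the average trading time of asset $i$ in part $k$ of period $m$. Define
$$U_m^{(i)}=\bar Y^{(i)}_{m,5}-\bar Y^{(i)}_{m,1},\qquad D_m^{(i)}=\frac{\bar Y^{(i)}_{m,4}-\bar Y^{(i)}_{m,2}}{\bar t^{(i)}_{m,4}-\bar t^{(i)}_{m,2}},\qquad Z_m=U_mD_m^T. \tag{11}$$
This combines pre-averaging (Jacod et al., 2009) with the product of a long and a short return (Zhou, 1996). The long return of every asset covers the short return of every other asset, and the two share no noise. Hence $Z_m$ is nearly unbiased for $S_{t_{m-1}}$, with no synchronization.

### 3.2 Sequential selection within the window

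Write $c_\pm=(c\pm1)/2$. The set $\mathcal W_c$ consists of the vectors $c_+\pi^+-c_-\pi^-$, where $\pi^\pm$ are probability vectors. Let $\psi(x)=\max\{-1,\min(x,1)\}$.

Fix a window of $B$ periods ending at $t_k$, so that $h=B/M$, and put $\gamma=c^{-1}\sqrt{(\log p)/B}$. Start from $\pi_1^\pm=\mathbf 1/p$. For $m=1,\dots,B$, set
$$w_m=c_+\pi_m^+-c_-\pi_m^-,\qquad g_m=Z_{k-B+m}\,w_m,\qquad \pi^\pm_{m+1,i}\propto\pi^\pm_{m,i}\exp\{\mp\psi(\gamma g_{m,i})\}. \tag{12}$$
The selected portfolio is $\hat w_k^B=B^{-1}\sum_{m=1}^Bw_m$. For $k<B$ we take equal weights. The strategy $\hat w^B$ chooses $\hat w^B_k$ at all $t\in[t_k,t_{k+1})$.

This is the exponentiated gradient method of Kivinen and Warmuth (1997), with truncation and with averaging of the iterates (Cesa-Bianchi, Conconi and Gentile, 2004). Averaging is usually justified by identically distributed data. Here it is justified by (6). Each $w_m$ is fixed before the period on which it is scored, so its expected score remains a valid forecast of its later risk. The computation takes $O(pB)$ operations and needs no projection.

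The window can be chosen from the data by weighting candidates, as in Zhang, Lu and Zhou (2018). Let $B$ range over the $d=1+\lfloor\log_2M\rfloor$ powers of two not exceeding $M$. Starting from equal weights $\lambda_{0,B}$, set
$$\tilde w_k=\sum_B\lambda_{k,B}\,\hat w_k^B,\qquad \lambda_{k+1,B}\propto\lambda_{k,B}\exp\big\{-\psi\big(\gamma'(\hat w_k^B)^TZ_{k+1}\tilde w_k\big)\big\}, \tag{13}$$
with $\gamma'=c^{-2}\sqrt{(\log d)/M}$. The strategy $\tilde w$ chooses $\tilde w_k$ on $[t_k,t_{k+1})$. It does not use $\alpha$ or $L$.

### 3.3 Error rates on the out-of-sample risk

From now on $C$ denotes an absolute constant. For $L\ge1$, define
$$h_*=\Big(\frac{\log p}{L^2M}\Big)^{1/(2\alpha+1)},\qquad r=Lh_*^\alpha=L^{1/(2\alpha+1)}\Big(\frac{\log p}{M}\Big)^{\alpha/(2\alpha+1)}. \tag{14}$$

**Theorem 3.** *Under Conditions 1–4, for $1\le B\le M$ and $h=B/M$,*
$$\mathcal E(\hat w^B)\le3h+Cc^2\Big\{L(h^\alpha+\tau^\alpha)+\sqrt{\frac{\log p}{hM}}\Big\}.$$
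*If $L\ge1$, then $\mathcal E(\tilde w)\le Cc^2(r+L\tau^\alpha)$.*

**Theorem 4.** *Let all assets be observed at the times $l/n$, $1\le l\le n$, with independent $N(0,\eta^2)$ noise, $\eta\ge0$. Let $M$ be given by (10). There is an absolute constant $M_0$ with the following property. Suppose that $M\ge M_0$, $p\ge M^{1/2}$, $L\ge1$, $r\le1/4$ and $\tau\le h_*$. Then for every $c\ge1$ and every strategy $\hat w$, there is a deterministic path $S$ satisfying Conditions 1–2, with all eigenvalues at least $1/2$, for which*
$$\mathcal E(\hat w)\ge r/2000 .$$

### 3.4 Comparisons between classes of volatility matrices

For fixed $c$ and $L\ge1$, in the range of Theorem 4, the two theorems determine the minimax rate of $\mathcal E$.

| Volatility matrix | Fixed noise level | No noise |
|---|---|---|
| Hölder paths of order $1/2$ | $(\log p)^{1/4}n^{-1/8}$ | $(\log p/n)^{1/4}$ |
| Lipschitz paths | $(\log p)^{1/3}n^{-1/6}$ | $(\log p/n)^{1/3}$ |
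| Semimartingale with bounded drift | $(\log p)^{1/3}n^{-1/6}$ | $(\log p/n)^{1/3}$ |

The first row shows that no argument using only Brownian-type regularity of the paths can improve on $n^{-1/8}$. The last row shows that the semimartingale property does improve on it. Indeed the semimartingale class, which contains discontinuous paths, is easier than every Hölder class of order below one. With noise, the best window for portfolio selection has order $n^{-1/6}$, up to logarithms. It is longer than the window of order $n^{-1/4}$ used to estimate spot volatility.

## 4 Conclusion

The error of replacing the future by the past can be evaluated without a parametric model. On average it is linear in the window length, and it does not accumulate over assets. To benefit from this with discrete data, it is not enough to estimate the window average accurately and minimize. Fitting the portfolio sequentially within the window gives the minimax rate.

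We do not claim optimality in $c$, or for a small number of assets. Price jumps, serially dependent noise and endogenous trading times are not covered, and finite-sample performance has not been studied here.

## A APPENDIX. Conditions and Proofs

### A.1 Conditions

**Condition 1.** The processes $\mu$ and $S$ are progressively measurable for a filtration $(\mathcal G_t)$ in which $W$ is a Brownian motion. The paths of $S$ are càdlàg and positive semi-definite, $|S_t|_\infty\le1$, and $|\mu_t|_\infty\le1$.

**Condition 2.** Inequality (6) holds.

**Condition 3.** The noise variables are centered, with variances at most $\eta^2$. The noise vectors attached to different times are independent of one another and of $\mathcal G_\infty$.

**Condition 4.** The trading times are deterministic, and those of any one asset are distinct. For an integer $M\ge2$, every asset trades at least $\max(1,\eta^2M)$ times in each interval $((k-1)/(5M),\,k/(5M)]$, $1\le k\le5M$.

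Random trading times that are independent of everything else are handled by conditioning. Let $\mathcal F_t$ be generated by $\mathcal G_t$ and the noise up to time $t$. By Condition 3, conditioning a latent variable on $\mathcal F_t$ or on $\mathcal G_t$ gives the same result. Minimizers over the compact set $\mathcal W_c$ are always chosen measurably.

### A.2 Lemmas

**Lemma 1.** *Assume Conditions 1–2. For $s\le t$ and any $\mathcal F_s$-measurable $w\in\mathcal W_c$,*
$$|E\,w^T(S_t-S_s)w|\le c^2L(t-s)^\alpha,\qquad v(t)\le v(s)+c^2L(t-s)^\alpha. \tag{A.1}$$
*For any $\mathcal F_t$-measurable $w\in\mathcal W_c$,*
$$E\mathcal L_t(w)\le E\,w^TS_tw-v(t)+\frac{2c^2L\tau^\alpha}{1+\alpha}. \tag{A.2}$$

**Proof.** On $\mathcal W_c$ we have $|w^TAw|\le c^2|A|_\infty$, so $V$ is $c^2$-Lipschitz. Conditioning on $\mathcal F_s$ and using (6) gives the first inequality. Applying it to a minimizer for $S_s$ gives the second. Finally, (6) implies $E|\tau^{-1}\Sigma_{t,\tau}-S_t|_\infty\le L\tau^\alpha/(1+\alpha)$, which gives (A.2). ∎

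**Lemma 2.** *Assume Conditions 1–4, and put $s=t_{m-1}$ and $b_M=5LM^{-\alpha}+5M^{-1/2}$. For an absolute constant $C_0$,*
$$E|E_sZ_m-S_s|_\infty\le b_M,\qquad E_s(Z_m)_{ij}^2\le C_0^2. \tag{A.3}$$
*Hence, for $\mathcal F_s$-measurable $w,w'\in\mathcal W_c$,*
$$E\{w^TS_sw-w'^TS_sw'\}\le2E\,(w-w')^TZ_mw+4c^2b_M. \tag{A.4}$$

**Proof.** Write
$$U_m^{(i)}=\int f_i\,dX^{(i)}+e_i,\qquad D_m^{(j)}=\int\phi_j\,dX^{(j)}+e'_j,$$
where $e_i$ and $e_j'$ are the noise terms. The deterministic weight $f_i$ takes values in $[0,1]$, vanishes outside period $m$, and equals one on parts 2–4. The weight $\phi_j$ is a probability density supported on parts 2–4. It is bounded by $5M$, because the denominator in (11) is at least $1/(5M)$.

The variables $e_i$ and $e'_j$ are centered, and independent of each other and of $\mathcal F_s\vee\mathcal G_\infty$. They therefore do not affect the conditional mean. By Itô's isometry and $f_i\phi_j=\phi_j$, the martingale parts contribute $\int\phi_j(u)E_s(S_u)_{ij}\,du$.

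The two drift integrals are bounded by $1/M$ and $1$. The two martingale integrals have conditional $L^2$ norms at most $M^{-1/2}$ and $(5M)^{1/2}$. So the terms containing a drift contribute at most $5M^{-1/2}$, and
$$|E_sZ_m-S_s|_\infty\le5M\int_s^{s+1/M}|E_sS_u-S_s|_\infty\,du+5M^{-1/2}.$$
The first bound in (A.3) follows from (6).

Condition 4 gives $Ee_i^2\le2/M$ and $Ee_j'^2\le50M$. Thus
$$E_s(Z_m)_{ij}^2\le E_s\Big[\Big\{\Big(\int f_i\,dX^{(i)}\Big)^2+\frac2M\Big\}\Big\{\Big(\int\phi_j\,dX^{(j)}\Big)^2+50M\Big\}\Big].$$
By the Burkholder–Davis–Gundy inequality, the conditional fourth moments of the two integrals are at most $CM^{-2}$ and $CM^2$. The Cauchy–Schwarz inequality gives the second bound.

For (A.4), convexity gives $w^TS_sw-w'^TS_sw'\le2(w-w')^TS_sw$. Now replace $S_s$ by $E_sZ_m$, using $\|w-w'\|_1\|w\|_1\le2c^2$. ∎

The next lemma is the standard bound for exponential weights, in a form that needs only second moments.

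**Lemma 3.** *Let $\zeta_1,\dots,\zeta_B\in\mathbb R^d$ be adapted to a filtration $(\mathcal H_m)$, with $E(\zeta_{m,i}^2\mid\mathcal H_{m-1})\le\sigma^2$. For $\gamma>0$, define probability vectors by $\pi_{m,i}\propto\exp\{-\sum_{l<m}\psi(\gamma\zeta_{l,i})\}$. For every $\mathcal H_0$-measurable probability vector $\pi^*$,*
$$E\sum_{m=1}^B(\pi_m-\pi^*)^T\zeta_m\le\frac{\log d}{\gamma}+\frac32\gamma\sigma^2B .$$

**Proof.** Put $\psi_{m,i}=\psi(\gamma\zeta_{m,i})$ and $\Phi_m=\log\sum_i\exp(-\sum_{l\le m}\psi_{l,i})$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,
$$\Phi_m-\Phi_{m-1}\le\sum_i\pi_{m,i}(-\psi_{m,i}+\psi_{m,i}^2).$$
Also $\Phi_0=\log d$ and $\Phi_B\ge-\sum_m\pi^{*T}\psi_m$. Therefore
$$\sum_m(\pi_m-\pi^*)^T\psi_m\le\log d+\sum_{m,i}\pi_{m,i}\psi_{m,i}^2.$$
Take expectations, and use $\psi(x)^2\le x^2$ and $|x-\psi(x)|\le x^2/4$. Both $\pi_m$ and $\pi^*$ are $\mathcal H_{m-1}$-measurable, so the claim follows. ∎

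### A.3 Proof of Theorem 1

A càdlàg process has at most countably many fixed times of discontinuity. Fix $t\ge h$ with $S_{t-}=S_t$ almost surely, and put $a=t-h$.

We first work on a grid. Let $s_k=a+kh/N$ and $A_k=\sum_{l=0}^{k-1}S_{s_l}$. Let $w_k$ be an $\mathcal F_{s_{k-1}}$-measurable minimizer of $w^TA_kw$. As $A_{k+1}=A_k+S_{s_k}$, the optimality of $w_k$ and of $w_{k+1}$ gives
$$w_{k+1}^TS_{s_k}w_{k+1}\le V(A_{k+1})-V(A_k)\le w_k^TS_{s_k}w_k.$$
Put $y_k=E\,w_k^TS_{s_{k-1}}w_k$, so that $y_1=v(a)$. Taking expectations and using (A.1),
$$y_{k+1}\le E\{V(A_{k+1})-V(A_k)\}\le y_k+c^2Lh/N.$$
By induction,
$$E\{V(A_{k+1})-V(A_k)\}\le v(a)+c^2Lh,\qquad1\le k<N. \tag{A.5}$$

Let $J(s)=\int_a^sS_u\,du$. Fix an integer $m\ge2$ and let $N$ be a multiple of $m$. Sum (A.5) over the last $N/m$ values of $k$, multiply by $h/N$, and let $N\to\infty$. The Riemann sums converge boundedly, and $V$ is continuous and positively homogeneous. Hence
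$$E\{V(J(t))-V(J(t-h/m))\}\le(h/m)\{v(a)+c^2Lh\}.$$
For any minimizer $w=w_t^h$, the variable in braces on the left is at least $w^T\{J(t)-J(t-h/m)\}w$. Dividing by $h/m$ and letting $m\to\infty$ gives
$$E\,w^TS_tw\le v(t-h)+c^2Lh.$$
Together with (A.2), this proves (7).

Next,
$$\int_h^T\{v(t-h)-v(t)\}\,dt=\int_0^hv(t)\,dt-\int_{T-h}^Tv(t)\,dt\le h,$$
which proves (8). For a martingale, $L=0$ and $v$ is nonincreasing by (A.1). The middle expression is then at most $h\{v(0)-v(T)\}$.

For sharpness, take $p=2$, $c=1$ and $0<\epsilon<1/4$. The first asset alone is optimal for a positive definite matrix exactly when its $(1,2)$ element is at least its $(1,1)$ element. Let
$$H_0=\begin{pmatrix}1/4&3/8\\3/8&3/4\end{pmatrix},\qquad H_1=\frac12\begin{pmatrix}1&1-\epsilon\\1-\epsilon&1\end{pmatrix},\qquad H_2=\frac{H_0-qH_1}{1-q}.$$
Choose $q>0$ so small that $H_2$ is positive definite, $|H_2|_\infty\le1$, and the first asset is optimal for $H_2$.

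Let $S_t=H_0$ for $t<h$. From time $h$ on, let $S_t=H_1$ with probability $q$, and $S_t=H_2$ otherwise. This is a martingale, and $V(H_1)=1/2-\epsilon/4$ gives $v(0)-v(2h)=q\epsilon/4$. After a jump to $H_1$, the window rule holds only the first asset for a time of at least $(1-4\epsilon)h$, at excess risk $\epsilon/4$. The integral up to $T=2h$ is therefore at least $(1-4\epsilon)h\{v(0)-v(2h)\}$. ∎

### A.4 Proof of Theorem 2

For a portfolio $w$, let $P_0,\dots,P_N$ be the values of $w^TX$ at the observation times in the window. The two-scale estimate of its risk is
$$w^T\hat\Sigma_tw=\frac1K\Big\{\sum_{l=K}^N(P_l-P_{l-K})^2-\kappa\sum_{l=1}^N(P_l-P_{l-1})^2\Big\},\qquad\kappa=\frac{N-K+1}{N}.$$
The realized variance has the same form with $K=1$ and $\kappa=0$. The derivative with respect to $P_N$ is $(2/K)\,\ell(w^TX)$, where
$$\ell(x)=x_t-x_{t-K/n}-\kappa(x_t-x_{t-1/n}).$$
Let $O$ be the oscillation of $G$ over $[t-K/n,t]$. By (9), every $w\in\mathcal W_c$ satisfies
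$$|\sqrt2\,\ell(w^TX)-\ell(F)|\le2cO. \tag{A.6}$$

Consider the event $\Omega_0$ on which the following three statements hold.

1. $T_p>t$, and $T_i\in(t-1/n,t)$ for some $i<p$. Let $i$ be the first such index.
2. $|\ell(F)|>2cO$.
3. $G_t-G_{T_i}$ and $\ell(F)$ have opposite signs.

Since $p-1\ge n$ and $t\le1$, the first has probability at least $e^{-1}(1-e^{-1/e})$. The second is independent of the first. The variable $\ell(F)$ is centered normal with variance at least $K/(2n)$, and it is independent of $G$. By Brownian scaling, the second statement has probability at least some $q_c>0$ depending only on $c$. Given the first two, the third has probability $1/2$, by the symmetry $G\to-G$. So $P(\Omega_0)\ge q_ce^{-1}(1-e^{-1/e})/2$.

On $\Omega_0$, suppose that a minimizer gives positive weight to an asset $j$ with $T_j>t$. Move a small weight $\epsilon$ from $j$ to $i$. The portfolio stays in $\mathcal W_c$, and $P_0,\dots,P_{N-1}$ are unchanged. The value $P_N$ changes by $\epsilon(G_t-G_{T_i})/\sqrt2$. By (A.6) and statements 2 and 3, the objective strictly decreases, which is a contradiction.

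Hence every asset with $T_j>t$ has nonpositive weight. For all $u\ge t$, the assets that have switched by time $u$ then have total weight at least one, so $\hat w_t^TS_u\hat w_t\ge1$. Holding asset $p$ alone has risk per unit of time at most $(1+\tau/2)/2\le3/4$. Thus $\mathcal L_t(\hat w_t)\ge1/4$ on $\Omega_0$. Since $\mathcal L_t\ge0$ always, the theorem follows. ∎

### A.5 Proof of Theorem 3

**A single window.** Fix $k\ge B$. Let $s_m=t_{k-B+m-1}$, so that $w_m$ in (12) is $\mathcal F_{s_m}$-measurable and $s_1=t_k-h$. Let $w^*=c_+\pi^{*+}-c_-\pi^{*-}$ be an $\mathcal F_{s_1}$-measurable minimizer of $w^TS_{s_1}w$.

By (A.3) and Minkowski's inequality, $E_{s_m}g_{m,i}^2\le C_0^2c^2$. Apply Lemma 3 to $(g_m)$ and to $(-g_m)$. As $c_++c_-=c$,
$$E\sum_{m=1}^B(w_m-w^*)^Tg_m\le Cc^2\sqrt{B\log p}.$$
Put $\Delta=Lh^\alpha+\sqrt{(\log p)/B}$, and note that $b_M\le C\Delta$. We use, in turn, convexity, (A.1), (A.4) and (A.1) again:
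$$\begin{aligned}
E(\hat w_k^B)^TS_{t_k}\hat w_k^B&\le\frac1B\sum_mE\,w_m^TS_{t_k}w_m\\
&\le\frac1B\sum_mE\,w_m^TS_{s_m}w_m+c^2Lh^\alpha\\
&\le\frac1B\sum_mE\,w^{*T}S_{s_m}w^*+Cc^2\Delta\\
&\le v(t_{k-B})+Cc^2\Delta .
\end{aligned}$$

**Averaging over time.** For a strategy $\hat w$ that equals $\hat w_k$ on $[t_k,t_{k+1})$, define
$$\mathcal D(\hat w)=\frac1M\sum_{k=0}^{M-1}\{E\,\hat w_k^TS_{t_k}\hat w_k-v(t_k)\}.$$
For $\hat w^B$, the terms with $k<B$ contribute at most $h$. The differences $v(t_{k-B})-v(t_k)$ telescope and contribute at most $h$. Hence
$$\mathcal D(\hat w^B)\le2h+Cc^2\Delta. \tag{A.7}$$
For $t\in[t_k,t_{k+1})$, Lemma 1 gives
$$E\mathcal L_t(\hat w_k)\le E\,\hat w_k^TS_{t_k}\hat w_k-v(t_{k+1})+2c^2L(M^{-\alpha}+\tau^\alpha).$$
Integrating and telescoping once more,
$$\mathcal E(\hat w)\le\mathcal D(\hat w)+M^{-1}+2c^2L(M^{-\alpha}+\tau^\alpha). \tag{A.8}$$
Since $M^{-1}\le h$, (A.7) and (A.8) prove the first claim.

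**Choice of window.** Apply Lemma 3 with $\zeta_{k+1,B}=(\hat w_k^B)^TZ_{k+1}\tilde w_k$ and $\sigma=C_0c^2$. Together with (A.4), it gives, for every candidate $B$,
$$\mathcal D(\tilde w)\le\mathcal D(\hat w^B)+4c^2b_M+Cc^2\sqrt{(\log d)/M}. \tag{A.9}$$
If $r>1$, the second claim follows from $\mathcal E\le c^2$. Otherwise $h_*\le r\le1$ and $Mh_*=(\log p)/r^2\ge\log2$. So some candidate has $h_*/2\le h\le2h_*$, and for it $h+\Delta\le Cr$. Moreover $r\ge\{(\log p)/M\}^{1/3}$, so the last term of (A.9) is at most $Cc^2r$. Combining (A.7)–(A.9) completes the proof. ∎

### A.6 Proof of Theorem 4

**The prior.** Put $\delta=r/30$, $H=4h_*\le1$ and $q=6/(\delta p)$. Taking $M_0\ge9$, we have $r\ge M^{-1/3}\ge p^{-2/3}$. Thus $M_0$ can be chosen so that
$$\delta p\ge144\,p^{1/6}. \tag{A.10}$$
In particular $q\le1/2$.

Place $\lfloor1/H\rfloor$ consecutive blocks of length $H$ in $[0,1]$. Let $\varphi_j$ vanish outside block $j$, equal one on its middle half, and be continuous and linear on the outer quarters. Let $\theta_{j,i}$ be independent Bernoulli$(q)$ variables. With independent Brownian motions $F,\xi^{(1)},\dots,\xi^{(p)}$, define
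$$\beta_i(s)=1-\delta\sum_j\theta_{j,i}\varphi_j(s),\qquad X_s^{(i)}=2^{-1/2}\Big\{\int_0^s\beta_i\,dF+\xi_s^{(i)}\Big\}.$$
For each value of the $\theta_{j,i}$, the matrix $S=(\beta\beta^T+I)/2$ is deterministic and satisfies Condition 1. Its eigenvalues are at least $1/2$. Condition 2 holds because
$$|S_s-S_{s'}|_\infty\le\delta\min(1,|s-s'|/h_*)\le L|s-s'|^\alpha.$$
It suffices to bound the average of $\mathcal E$ under this prior from below.

**The excess risk.** Let $t$ lie in the second quarter of block $j$. The set of such times, over all $j$, has measure at least $1/8$. Write $\theta=(\theta_{j,i})_{i\le p}$. Since $\tau\le H/4$,
$$2\tau^{-1}w^T\Sigma_{t,\tau}w=(1-\delta\theta^Tw)^2+\|w\|_2^2. \tag{A.11}$$
Let $N=\sum_i\theta_i$. The oracle can hold equal weights on the assets with $\theta_i=1$, or any single asset if $N=0$. So the minimum of (A.11) is at most $(1-\delta)^2+3/(N+1)$. Its mean is at most $(1-\delta)^2+\delta/2$, because $E(N+1)^{-1}\le(pq)^{-1}$.

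Give the investor all the observations, the path of $F$, and the Bernoulli variables of the other blocks. Let $\rho$ be the conditional mean of $\theta$ given this information. For any portfolio $w$ based on it, the conditional mean of (A.11) is at least
$$1-2\delta\rho^Tw+\|w\|_2^2\ge1-\delta^2\|\rho\|_2^2.$$
As $\delta\le1/2$, we conclude that
$$2E\{\mathcal L_t(\hat w_t)\mid F\}\ge\delta-\delta^2E(\|\rho\|_2^2\mid F). \tag{A.12}$$

**The posterior.** Given $F$ and the other blocks, the assets are independent. Conditionally on $\theta_i$ as well, the data of asset $i$ are Gaussian with covariance $\Gamma=\Gamma_1+\eta^2I$, where $\Gamma_1$ is the covariance of $(2^{-1/2}\xi^{(i)}_{l/n})_{l\le n}$. Changing $\theta_i$ from zero to one lowers the mean by the vector $x$ with elements $x_l=x(l/n)$, where
$$x(s)=2^{-1/2}\delta\int_0^s\varphi_j\,dF.$$
Put $Q=x^T\Gamma^{-1}x$. The likelihood ratio $\Lambda_i$ has mean $e^Q$ when $\theta_i=1$. Also $\rho_i\le q\Lambda_i/(1-q)$. Therefore
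$$E(\|\rho\|_2^2\mid F)=\sum_iE(\rho_i\theta_i\mid F)\le2pq^2e^Q=\frac{72e^Q}{\delta^2p}. \tag{A.13}$$

To bound $Q$, let $m=1+\lfloor\eta\sqrt n\rfloor$. Let $y$ be the linear interpolation of $x(\cdot)$ between multiples of $m/n$, evaluated at the observation times, with $y_0=0$. Put $z=x-y$. The Cauchy–Schwarz inequality gives
$$Q\le y^T\Gamma_1^{-1}y+\eta^{-2}\|z\|_2^2=2n\sum_{l=1}^n(y_l-y_{l-1})^2+\eta^{-2}\|z\|_2^2.$$
When $m=1$, we have $z=0$ and the last term is omitted.

The variances of the increments of $x(\cdot)$ over the interpolation cells sum to at most $\delta^2H/2$. The first term therefore has mean at most $\delta^2Hn/m$. Each cell has $m-1$ interior observation times, and at each of them $Ez_l^2$ is at most the variance of the cell's increment. So $E\|z\|_2^2\le(m-1)\delta^2H/2$.

Both $n/m$ and, when $m>1$, $(m-1)/\eta^2$ are at most $\min(n,\sqrt n/\eta)\le10M$. Since $r^2h_*M=\log p$,
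$$EQ\le15\,\delta^2HM=\tfrac1{15}\log p.$$

By Markov's inequality, $Q\le\frac16\log p$ with probability at least $1/2$. On this event, (A.10), (A.12) and (A.13) give $E\{\mathcal L_t(\hat w_t)\mid F\}\ge\delta/4$. Off the event, $\mathcal L_t\ge0$. The prior average of $\mathcal E$ is thus at least $\delta/64=r/1920$. ∎
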